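# Scalar Curvature Limits the Benefit of Singularities in a Layered Learning Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe and Amari found that a linear layered machine of large dimension can generalize better than a regular model even when the true function lies at distance $a_0/\sqrt n$ from the singularities. We study how far this effect extends. We consider machines $af(\mathbf b,\mathbf x)$ with a finite basis expansion, whose normalized hidden units form an immersed $N$-dimensional manifold $B$. The *gain* is the worst-case coefficient of $1/a_0^2$ in the improvement over a regular model, where $n\to\infty$ first and then $|a_0|\to\infty$. We prove four results.

(1) If $B$ is closed and has no metric of positive scalar curvature, every learning algorithm has gain at most $-(N-1)(N+2)/2$. The bound is attained on a torus.

(2) If $B$ is closed and simply connected, $N\ge5$, and $B$ has such a metric, suitable machines on $B$ have arbitrarily large Bayes gain.

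(3) Improvement at *every* true parameter is possible on the product of $S^2$ with any torus, and on $S^2$ itself. Thus three parameters suffice, which is the minimum for Bayes learning with closed $B$, $N\ge1$, and units identifiable up to sign.

(4) In this last class of machines, the symmetry of Bayes training and generalization errors always fails in both directions.

## 1 Introduction

When the output weight of a layered machine is zero, its hidden weights cannot be identified. If the true distribution lies on such a singularity, the Bayes generalization error is governed by algebraic geometry and is typically smaller than in a regular model [19].

Watanabe and Amari [20][21] moved the true distribution to Kullback distance $a_0^2/(2n)$ from the singularity. For a linear hidden unit with $d$ identifiable parameters, they showed that the generalization error is asymptotically $\lambda/(2n)$, with

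$$\lambda=d-\frac{(d-1)(d-3)}{a_0^2}+o(a_0^{-2}). \tag{1}$$

A regular model has $\lambda=d$. Their numerical results indicate that $\lambda<d$ for all $a_0$ if $d\ge4$, and they concluded that singularities are beneficial when the hidden unit has many weights.

We show that for nonlinear units no dimension is large enough to guarantee this benefit. If the hidden units form a closed manifold, it must carry a metric of positive scalar curvature. Otherwise no choice of activation, prior or algorithm helps. For simply connected manifolds of dimension at least five, this is the only obstruction at the order of eq.(1). For weights in a Euclidean domain we obtain a metric obstruction, which can become stronger as the dimension grows. We also construct machines that improve on the regular model for all $a_0$.

Several ingredients have precedents. The relation between second order minimax risk and an eigenvalue problem is due to Levit [10]. Butler and Levit [1] developed it for compact submanifolds in Gaussian noise, and our Lemmas 2 and 3 are variants of their expansions. Related expansions appear in [2][13]. Komaki [9] connected shrinkage priors with the Fisher geometry, and Roshka [14] noted a relation between Komaki's risk reduction and weighted scalar curvature. On the geometric side, we follow the surgery and bordism strategy of [7][15][16]. Florit and Hanke [3] performed surgery on immersions of positive scalar curvature, whereas we must preserve a different, weighted inequality. Petrunin [12] used the Gauss equation and the torus theorem to bound extrinsic curvature. To our knowledge, the obstruction to learning, its sharp constant and its converse are new.

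## 2 A Singular Model on a Manifold

Let $B$ be a connected smooth manifold without boundary, of dimension $N\ge1$. As in [20], the learner and the true distribution are

$$\text{Learner}:\ y=af(\mathbf b,\mathbf x)+\epsilon,\qquad \text{True}:\ y=\frac{a_0}{\sqrt n}f(\mathbf b_0,\mathbf x)+\epsilon .$$

Here $\epsilon$ is standard normal, $(a,\mathbf b)\in R\times B$, and $f(\mathbf b,\mathbf x)=\sum_{j=1}^Jf_j(\mathbf b)e_j(\mathbf x)$. The functions $e_j$ are bounded and orthonormal for the input distribution, and we write $e=(e_j)$.

We absorb the norm of the unit into $a$, and assume that $f=(f_j)$ is a smooth immersion of $B$ into the unit sphere of $R^J$. This defines a *machine on $B$*. It has $d=N+1$ parameters, and its Fisher information degenerates exactly at $a=0$.

A machine is *simple* if $B$ is closed, $f$ is an embedding, and $f(B)$ and $-f(B)$ are either disjoint or equal. This is what we mean by identifiability up to sign. The linear machine of eq.(1) is the simple machine $B=S^N$, $f(\mathbf b)=\mathbf b$. (The dimension called $N$ in [20] is our $d$.)

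An *algorithm* is any measurable rule that maps $n$ training samples to a predictive distribution $\hat p(y|\mathbf x)$. Let $G(n)$ be the expected Kullback distance from the true distribution to $\hat p$. Its coefficient and its *gain* are

$$\lambda(a_0,\mathbf b_0)=\limsup_{n\to\infty}2nG(n),\qquad \gamma=\liminf_{|a_0|\to\infty}\ \inf_{\mathbf b_0}\ a_0^2\{d-\lambda(a_0,\mathbf b_0)\}.$$

If $\gamma>0$, the algorithm beats a regular model for all large $|a_0|$. If $\gamma<0$, it is worse at some true parameters with arbitrarily large $|a_0|$.

By *Bayes learning* on a simple machine we mean the use of a smooth compactly supported prior $\varphi(a,\mathbf b)$ with $\psi(\mathbf b)=\varphi(0,\mathbf b)>0$. Densities refer to the volume $dv$ of the metric induced by $f$. Put $\theta=a_0f(\mathbf b_0)$ and $X=\theta+g$, where $g$ is standard normal in $R^J$, and let

$$\delta(X)=\nabla\log\int_B\exp\{(X\cdot f(\mathbf b))^2/2\}\,\psi\,dv .$$

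Theorem 1 of [20] and its proof state that the generalization and training errors, multiplied by $2n$, converge to

$$\lambda=E|\delta(X)-\theta|^2=1+|\theta|^2-E[\theta\cdot\delta(X)],\qquad \mu=\lambda-2E[g\cdot\delta(X)]. \tag{2}$$

That theorem is stated for Euclidean weights. It covers closed $B$, because the weight can range over a tubular neighborhood and act through its projection to $B$. The function $\delta$ is the posterior mean of $af(\mathbf b)$ for the measure $\psi\,da\,dv$. If $f(B)=-f(B)$, we replace $\psi$ by its even part, which leaves $\delta$ unchanged.

For an immersed manifold in Euclidean space, let $A$ be the second fundamental form and $H=\operatorname{tr}A$, and put

$$V=|H|^2-\tfrac32|A|^2 .$$

Let $W=|H_S|^2-\frac32|A_S|^2$ be the same expression for $f$ as an immersion into the sphere. On the cone $\{rf(\mathbf b);r>0\}$ we have $V=W/r^2$. Define

$$L=-4\Delta+W,\qquad \kappa=\inf_{u\in C_c^\infty(B)}\frac{\int(4|\nabla u|^2+Wu^2)\,dv}{\int u^2\,dv},\qquad \Gamma=(N-1)^2+\kappa .$$

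**Theorem 1** *(1) For every machine and every algorithm, $\gamma\le\Gamma$.*

*(2) For Bayes learning on a simple machine, uniformly in $\mathbf b_0$,*

$$\lambda=d-\frac1{a_0^2}\Big\{N(N-2)+\frac{L\sqrt\psi}{\sqrt\psi}\Big\}+O(|a_0|^{-3}), \tag{3}$$

$$\lambda+\mu=\frac2{a_0^2}\Big\{N+\frac{\Delta\psi}{\psi}\Big\}+O(|a_0|^{-3}). \tag{4}$$

*(3) On a simple machine, the largest gain of any algorithm is $\Gamma$, and the largest Bayes gain is $\Gamma-1$.*

For the linear machine $W=0$. Hence eq.(3) contains eq.(1), and the coefficient $(d-1)(d-3)$ can be raised to $(d-2)^2$ and no further. The proof uses three lemmas.

**Lemma 1** *If an algorithm has finite $\lambda$ at some point, there is a function $\delta$ such that $E|\delta(\theta+g)-\theta|^2\le\lambda(a_0,\mathbf b_0)$ for all $\theta=a_0f(\mathbf b_0)$.*

**Proof of Lemma 1.** Let $s_n=\bar y\,e(\mathbf x)$, where $\bar y$ is $y$ clipped to $[-n^{1/4},n^{1/4}]$. Under the true joint distribution $q$, we have $\sqrt nE_qs_n\to\theta$ and $E_qs_ns_n^T\to I$. Put $\delta_n=\sqrt nE_{\hat p}s_n$, where $\mathbf x$ has the input distribution.

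Every bounded positive $w$ satisfies $KL(q\|\hat p)\ge E_q\log w-E_{\hat p}w+1$. Take $w=1+v\cdot s_n/\sqrt n$ with $|v|\le R$ and $n$ large. Expanding the logarithm gives

$$2nG(n)\ge E\max_{|v|\le R}\{2v\cdot(\theta-\delta_n)-|v|^2\}-o(1). \tag{5}$$

The log likelihood ratio of $\theta$ to $0$ is $\theta\cdot\xi_n-|\theta|^2/2+o_P(1)$, where $\xi_n=n^{-1/2}\sum_iy_ie(\mathbf x_i)$. By eq.(5) at a point of finite $\lambda$ and by contiguity, $(\delta_n,\xi_n)$ is tight under $\theta=0$. Choose a subsequence that converges in law.

By Le Cam's third lemma [17], it converges under every $\theta$ to a pair $(T,X)$, where $X\sim N(\theta,I)$ and the law of $T$ given $X$ does not depend on $\theta$. Fatou's lemma in eq.(5), followed by $R\to\infty$, gives $E|T-\theta|^2\le\lambda$. Take $\delta=E[T|X]$. (**End of Proof**: Lemma 1).

In the next two lemmas, $M$ is a $d$-dimensional manifold immersed in $R^J$, and $X=\theta+\sigma g$ with $\theta\in M$. We write $z^\top,z^\perp$ for tangent and normal parts, put $v=g^\top$ and $w=g^\perp$, and define $A_z$ by $A_z\xi\cdot\xi'=A(\xi,\xi')\cdot z$. For a prior density $\omega$ on $M$, let

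$$D_2=\nabla\log\omega+A_wv+\tfrac12\{A(v,v)+H\}.$$

The Gaussian moments are $E|A_wv|^2=|A|^2$, $EA(v,v)=H$ and $E|A(v,v)|^2=|H|^2+2|A|^2$. Therefore

$$E_g|D_2|^2=|\nabla\log\omega|^2+|H|^2+\tfrac32|A|^2. \tag{6}$$

**Lemma 2** *Let $u\in C_c^\infty(M)$ and $\int u^2=1$. There is a constant $C_u$ such that, for every estimator $\delta$ and every $\sigma>0$,*

$$\sigma^{-2}\int E_g|\delta(X)-\theta|^2u^2\ \ge\ d-\sigma^2\int(4|\nabla u|^2+Vu^2)-C_u\sigma^4 .$$

**Proof of Lemma 2.** We refine the argument for the van Trees inequality [5], and may assume that the left side is finite. Let $\omega=u^2$, and let $p(\theta,X)$ be the joint density.

For a bundle map $T:TM\to R^J$, define $\operatorname{div}T$ by $c\cdot\operatorname{div}T=\operatorname{div}(T^*c)$ for constant vectors $c$. For constant $z$, put

$$S_z\xi=A_z\xi+\tfrac12A(\xi,z^\top),\qquad K_z=\operatorname{div}S_z .$$

We use $T\xi=\xi+S_{X-\theta}\xi$. With an orthonormal frame $\{E_i\}$,

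$$\operatorname{div}T=H+K_{X-\theta}-\sum_iS_{E_i}E_i=H/2+K_{X-\theta}.$$

It follows that

$$\Psi\equiv\frac\sigma p\operatorname{div}(pT)=v+\sigma D_2+\sigma^2(S_g\nabla\log\omega+K_g).$$

Integration by parts in $\theta$ gives $\sigma^{-1}E[(\delta-\theta)\cdot\Psi]=E\sum_iE_i\cdot TE_i=d$. Hence $\sigma^{-2}E|\delta-\theta|^2\ge2d-E|\Psi|^2$.

The odd powers of $\sigma$ in $E|\Psi|^2$ vanish by parity, and $E_g[v\cdot S_g\nabla\log\omega]=0$. Also $S_c^*c=\frac32A_cc^\top$. At a point where $c$ is tangent, the derivative of $c^\perp$ along $E_i$ is $-A(E_i,c)$, so that $c\cdot K_c=-\frac32\sum_i|A(E_i,c)|^2$. Thus $E_g[v\cdot K_g]=-\frac32|A|^2$. By eq.(6),

$$E|\Psi|^2=d+\sigma^2\int(|\nabla\log\omega|^2+V)\,\omega+C_u\sigma^4 .$$

Since $\omega|\nabla\log\omega|^2=4|\nabla u|^2$, the constant $C_u$ is finite and the lemma follows. (**End of Proof**: Lemma 2).

**Lemma 3** *Let $\nu$ be a measure on $R^J$ that gives mass at most $C(1+R)^C$ to the ball of radius $R$ about $\theta$. Suppose that, in a fixed ball about $\theta$, it has a smooth positive density $\omega$ on a graph $M$ over the tangent plane at $\theta$. Then its posterior mean $\delta$ satisfies*

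$$\sigma^{-2}E|\delta-\theta|^2=d+\sigma^2\{2\Delta\log\omega+|\nabla\log\omega|^2-V\}+O(\sigma^3),$$

$$\sigma^{-1}E[g\cdot(\delta-\theta)]=d+\sigma^2\{\Delta\log\omega-V\}+O(\sigma^3).$$

*The remainders are uniform over families in which $C$ and the radius are fixed, and the graph and $\log\omega$ have uniformly bounded derivatives of each order.*

**Proof of Lemma 3.** Let $\sigma\le1$ and $R=2(1+|X-\theta|)$. The unit ball about $\theta$ shows that $m(X)=\int e^{-|X-\theta'|^2/2\sigma^2}d\nu(\theta')$ is at least $ce^{-R^2/8\sigma^2}$. The integral of $|X-\theta'|e^{-|X-\theta'|^2/2\sigma^2}$ over $|X-\theta'|>R$ is at most $C'R^{C'}e^{-R^2/4\sigma^2}$. Hence

$$|\delta(X)-\theta|\le C''(1+|X-\theta|). \tag{7}$$

Values of $X$ outside a small neighborhood of $\theta$ therefore contribute an exponentially small amount.

In that neighborhood, let $\Pi(X)$ be the nearest point of $M$. Laplace's method with the parameter $X$ gives

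$$\log m=\text{const}(\sigma)-\frac{|X-\Pi|^2}{2\sigma^2}+U(X)+O(\sigma^2),\qquad U=\log\omega(\Pi)-\tfrac12\log\det(I-A_{X-\Pi}),$$

with the remainder controlled in $C^1$. Thus $\delta=X+\sigma^2\nabla\log m=\Pi+\sigma^2\nabla U+O(\sigma^4)$.

Write $M$ as the graph of $h(t)=\frac12A(t,t)+h_3(t)+\cdots$, with $h_3$ cubic. The tangent coordinate of $\Pi$ solves $t=\sigma v+Dh(t)^T(\sigma w-h(t))$. Iterating this equation gives

$$\Pi-\theta=\sigma v+\sigma^2\{A_wv+\tfrac12A(v,v)\}+\sigma^3\Pi_3+\cdots,$$

$$\Pi_3^\top=A_w^2v+Dh_3(v)^Tw-\tfrac12A_{A(v,v)}v,\qquad \Pi_3^\perp=A(v,A_wv)+h_3(v).$$

Hence $E[v\cdot\Pi_3]=-|H|^2/2$ and $E[w\cdot\Pi_3]=|A|^2$.

On $M$ we have $\nabla U=\nabla\log\omega+H/2$, so the tangential trace of $\nabla^2U$ is $\Delta\log\omega-|H|^2/2$. Expanding the determinant shows that its normal trace is $|A|^2/2$. Consequently

$$\delta-\theta=\sigma v+\sigma^2D_2+\sigma^3D_3+O(\sigma^4(1+|g|)^4),\qquad D_3=\Pi_3+(\nabla^2U)g,$$

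where $E[v\cdot D_3]=\Delta\log\omega-|H|^2$ and $E[w\cdot D_3]=\frac32|A|^2$. Eq.(6) and parity give both formulas. (**End of Proof**: Lemma 3).

**Proof of Theorem 1.** (1) Let $c<\gamma$, and let $\delta$ be given by Lemma 1. On a compact part of the cone, the estimator $\sigma\delta(X/\sigma)$ has normalized risk at most $d-c\sigma^2/r^2$ for small $\sigma$. Letting $\sigma\to0$ in Lemma 2 gives

$$c\int u^2/r^2\le\int(4|\nabla u|^2+Wu^2/r^2),$$

where the volume is $r^Ndr\,dv$. Substitute $u=r^{-(N-1)/2}\zeta(\log r)u_0(\mathbf b)$ with $\int\zeta^2=\int u_0^2=1$. Then

$$c\le(N-1)^2+4\int(\zeta')^2+\int_B(4|\nabla u_0|^2+Wu_0^2).$$

Stretching $\zeta$ and minimizing over $u_0$ gives $c\le\Gamma$.

(2) For $s=1,2$, the measure $|a|^{s-1}\psi\,da\,dv$ has density $\omega\propto r^{s-d}\psi$ on the cone. By homogeneity, Lemma 3 applies at $\theta=f(\mathbf b_0)$ with $\sigma=1/|a_0|$. We have $2\Delta\log\omega+|\nabla\log\omega|^2=4\Delta\sqrt\omega/\sqrt\omega$. With $k=(d-s)/2$, the risk of the posterior mean is therefore

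$$d-a_0^{-2}\{4k(N-1-k)+L\sqrt\psi/\sqrt\psi\}+O(|a_0|^{-3}). \tag{8}$$

For $s=1$ this is eq.(3). Eq.(2) and Lemma 3 also give $\lambda+\mu=2\sigma^2\Delta\omega/\omega+O(\sigma^3)$, which is eq.(4).

(3) Let $u_1>0$ be the first eigenfunction of $L$. By uniqueness, it is even when $f(B)=-f(B)$. Integrating against $u_1$ shows that $\min L\sqrt\psi/\sqrt\psi\le\kappa$, with equality for $\psi\propto u_1^2$. Thus the best Bayes gain is $N(N-2)+\kappa=\Gamma-1$.

For $s=2$ and $\psi=u_1^2$, the braces in eq.(8) equal $\Gamma$. Let $\delta$ be this posterior mean, and predict by a normal distribution of mean $\delta(\xi_n)\cdot e(\mathbf x)/\sqrt n$ and variance one. The moments of $\xi_n$ are bounded, so eq.(7) gives $2nG(n)=E|\delta(\xi_n)-\theta|^2\to E|\delta(X)-\theta|^2$. This algorithm has gain $\Gamma$. (**End of Proof**: Theorem 1).

## 3 The Effect of Scalar Curvature

We first bound the gain independently of the activation. Put $c_N=(N-1)(N+2)/2$. We use Gromov's cube inequality, proved in all dimensions in [18]: if a Riemannian $n$-cube has scalar curvature at least $k>0$, the distances $\ell_i$ between its opposite faces satisfy $\sum_i\ell_i^{-2}\ge kn/\{4\pi^2(n-1)\}$.

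**Theorem 2** *(1) Suppose that $B$ is closed and has no metric of positive scalar curvature. Then $\gamma\le-c_N$ for every machine on $B$ and every algorithm. Equality is attained on the torus $T^N$.*

*(2) Let $B$ be arbitrary, for example an open set of $R^N$. Suppose that it contains a smoothly embedded $N$-cube whose opposite faces are at distances $\ell_1,\dots,\ell_N$ in the metric induced by $f$ on the cube. Then every algorithm satisfies*

$$\gamma\le-c_N+6\pi^2\,\frac{N+1}{N+2}\sum_{i=1}^N\ell_i^{-2}.$$

**Proof of Theorem 2.** The Gauss equation for the induced metric is $\mathrm{Sc}=N(N-1)+|H_S|^2-|A_S|^2$. Hence

$$W=\tfrac32\{\mathrm{Sc}-N(N-1)\}-\tfrac12|H_S|^2. \tag{9}$$

If $u>0$ and $Lu\ge\kappa u$, it follows that

$$\mathrm{Sc}-\frac83\frac{\Delta u}u\ \ge\ k\equiv\frac23(\Gamma+c_N). \tag{10}$$

(1) Take $u$ to be the first eigenfunction, and suppose that $k>0$. Then $-\frac83\Delta+\mathrm{Sc}$ is a positive operator.

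- For $N\ge3$ we have $4(N-1)/(N-2)>8/3$, so the conformal Laplacian is positive. Its first eigenfunction gives a conformal metric of positive scalar curvature.
- For $N=2$ we get $\int\mathrm{Sc}>0$, so $B$ is $S^2$ or $RP^2$, and both have such metrics.
- For $N=1$ positivity is impossible, since $\mathrm{Sc}=0$.

Each case is a contradiction, so $\gamma\le\Gamma\le-c_N$.

The torus has no metric of positive scalar curvature [6]. For $\mathbf x$ uniform on $[0,2\pi]^N$, consider

$$f(\mathbf b,\mathbf x)=\sqrt{2/N}\sum_{j=1}^N\cos(x_j-b_j).$$

This machine is simple, and $f(B)$ is the Clifford torus, which is flat and minimal in the sphere. Eq.(9) gives $\Gamma=-c_N$, and this gain is attained by Theorem 1.

(2) We may assume that $k>0$. Let $u$ be the first Dirichlet eigenfunction of $L$ on a compact smooth domain containing the cube $Q$ in its interior. Its eigenvalue is at least $\kappa$, so eq.(10) holds on $Q$.

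On $Q\times[0,T]^2$, add $u^{4/3}(dt_1^2+dt_2^2)$ to the metric of $Q$. The scalar curvature of this warped product is exactly the left side of eq.(10). Apply the cube inequality with $n=N+2$, let $T\to\infty$, and use $\gamma\le\Gamma$. (**End of Proof**: Theorem 2).

**Remark.** The distance $\ell_i$ is the least total angle through which the hidden unit turns while the $i$-th weight crosses its range. If all $\ell_i\ge\ell$, then $\gamma<0$ as soon as $N\ge\max(2,12\pi^2/\ell^2)$. This applies, with a fixed $\ell$, to a product of $N$ identical one-parameter units on independent inputs. For such units, a large dimension rules out a uniform benefit.

We turn to the converse.

**Theorem 3** *Let $B$ be closed and simply connected, with $N\ge5$. The following are equivalent.*

*(a) Some machine on $B$ and some algorithm have $\gamma>-c_N$.*

*(b) $B$ has a metric of positive scalar curvature.*

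*(c) For every $C$, Bayes learning on some simple machine on $B$ has $\gamma>C$.*

For $N\equiv1,2\pmod 8$ and $N\ge9$, there are manifolds homeomorphic to $S^N$ that have no metric of positive scalar curvature [8]. The benefit thus depends even on the differentiable structure. On the standard $S^9$, the machine of [20] has gain $63$. On such an exotic $9$-sphere, every machine and every algorithm have gain at most $-44$.

Our machines are thin cones. For an immersion $F:B\to R^K$, write $L_F=-4\Delta+V$ in its induced metric. Given $u>0$, let $R_F(t,\mathbf b)$ be the quadratic risk of the posterior mean of $tF(\mathbf b)$, for the observation $tF(\mathbf b)+g$ and the prior $u^2dv_F$.

**Lemma 4** *Let $B$ be closed, $F$ an embedding, and $u>0$ smooth. Consider the machine with coefficient vector $a(1,\varepsilon F(\mathbf b))$, and a prior proportional to $u^2da\,dv_F$ at $a=0$. After normalization this machine is simple, and the following hold.*

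*(1) If $L_Fu>0$, then $\gamma\to\infty$ as $\varepsilon\to0$.*

*(2) If $R_F(t,\mathbf b)\le N-c/(1+t^2)$ for some $c>0$ and all $t\ge0$ and $\mathbf b$, then $\lambda<d$ everywhere for small $\varepsilon$.*

**Proof of Lemma 4.** The normalized map is an embedding into an open hemisphere, so the machine is simple. Use the unnormalized weight, assume $a_0\ge0$ by symmetry, and put $t=\varepsilon a_0$ and $\alpha=a-a_0$. The difference between a model point and the true point is

$$z=(\alpha,\ (t+\varepsilon\alpha)F(\mathbf b)-tF(\mathbf b_0)),$$

and its prior is $u^2d\alpha\,dv_F$. Thus $\lambda=\Lambda(\varepsilon,t,\mathbf b_0)$, where $\Lambda$ is also defined at $\varepsilon=0$ and $\Lambda(0,t,\mathbf b_0)=1+R_F(t,\mathbf b_0)$.

For bounded $t$ we have $|\alpha|\le|z|\le C(1+|\alpha|)$, and the mass of $\{|z|\le1\}$ is bounded below. The proof of eq.(7) therefore applies uniformly, and $\Lambda$ is continuous by dominated convergence.

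For large $t$, put $\alpha'=\alpha/t$. Then $z/t=(\alpha',(1+\varepsilon\alpha')F(\mathbf b)-F(\mathbf b_0))$. Near zero this is a smooth family of embedded manifolds, equal to a cylinder at $\varepsilon=0$. Lemma 3 with $\sigma=1/t$ gives

$$\Lambda=d-k(\varepsilon,\mathbf b_0)/t^2+O(t^{-3}),$$

uniformly in $\mathbf b_0$ and small $\varepsilon$. Here $k$ is continuous and $k(0,\cdot)=L_Fu/u$. Normalization only increases $|a_0|$, so $\gamma\ge\varepsilon^{-2}\min k(\varepsilon,\cdot)$ when this minimum is positive. This proves (1).

In (2), the hypothesis forces $k(0,\cdot)\ge c$. Hence there is $T$ such that $\Lambda<d$ for all $t\ge T$ and all small $\varepsilon$. Continuity on the compact set $[0,T]\times B$ covers the remaining values. (**End of Proof**: Lemma 4).

Call a closed manifold, not necessarily connected, *positive* if it has an immersion $F$ and a smooth $u>0$ with $L_Fu>0$. Appending a small multiple of an embedding to $F$ preserves this strict inequality. We may therefore take $F$ to be an embedding.

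**Lemma 5** *Positivity is preserved by surgery of codimension $q\ge3$.*

**Proof of Lemma 5.** Let $S$ be the surgery sphere, of dimension $p=N-q$, and make its framing orthonormal. Take Fermi coordinates $(y,z)\in S\times R^q$ near $S$, and put $\rho=|z|$ and $m=q-1\ge2$.

*Step 1: a singular weight.* Since $\Delta\rho=m/\rho+O(1)$,

$$L_F\rho^{-1/2}=\{2m-3+O(\rho)\}\rho^{-5/2}.$$

This is positive on some interval $0<\rho\le\rho_1$. Let $\zeta$ be a nonnegative cutoff in the Fermi neighborhood, equal to one for $\rho\le\rho_1$. Fix $c>0$ so small that $u_1=u+c\zeta\rho^{-1/2}$ satisfies $L_Fu_1>0$ on $B\setminus S$.

*Step 2: a flat model.* Take a smooth function $\beta(\tau)$ that equals $0$ for $\tau\le0$, equals $\pi/2$ for $\tau\ge T$, and satisfies $0\le\beta'\le1/(4m)$. Define a plane curve by

$$\rho'=-\rho\cos\beta,\qquad t'=\rho\sin\beta,\qquad \rho(0)=1,\quad t(0)=0 .$$

Rotate it to a hypersurface $\{(t(\tau),z);|z|=\rho(\tau)\}$, and multiply by $R^p$. The result joins a flat region to a cylinder.

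Its arclength element is $\rho\,d\tau$. Apart from zeros, its principal curvatures are $\sin\beta/\rho$, with multiplicity $m$, and $-\beta'/\rho$. Hence

$$\rho^2V=m(m-\tfrac32)\sin^2\beta-2m\beta'\sin\beta-\tfrac12(\beta')^2,$$

$$-4\rho^{5/2}\Delta\rho^{-1/2}=(2m-3)\cos^2\beta+2\beta'\sin\beta .$$

Adding these equations and using $m\ge2$, we obtain

$$\rho^{5/2}(-4\Delta+V)\rho^{-1/2}\ge1-2m\beta'\ge\tfrac12. \tag{11}$$

*Step 3: the handle.* Let $D$ be a $(p+1)$-disc with collar coordinates $(y,t)\in S\times[0,2]$. In sufficiently high codimension, the map $(F(y,0),t,0)$ extends to an immersion $G_0$ of $D$. The orthonormal normal fields $\nu_i=(\partial_{z_i}F(y,0),0,0)$ also extend over $D$, because the Stiefel manifold of $q$-frames in $R^n$ is $(n-q-1)$-connected. Put

$$G(x,z)=G_0(x)+\sum_iz_i\nu_i(x)+\zeta_1(t)\Big(F(y,z)-F(y,0)-\sum_iz_i\partial_{z_i}F(y,0),\ 0,\ 0\Big),$$

where $\zeta_1=1$ for $t\le1$, and $\zeta_1=0$ for $t\ge3/2$ and off the collar.

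For $t\le1$ we have $G=(F(y,z),t,0)$. Along $z=0$, the differential of $G$ is injective, is isometric on $R^q$, and makes $R^q$ orthogonal to $TD$. On the collar it also makes $\partial_t$ a unit vector orthogonal to the other factors.

*Step 4: gluing.* Remove $\{\rho<\eta\}$ from $B$. In $D\times R^q$, attach the neck

$$\{(y,\eta t(\tau),z);\ |z|=\eta\rho(\tau),\ 0\le\tau\le T\},$$

and continue it over the rest of $D$ by the tube $|z|=\eta\rho(T)$. For small $\eta$, the maps $(F,0,0)$ and $G$ join to give a smooth immersion of the surgered manifold.

Extend $u_1$ by $\tilde u+c|z|^{-1/2}$, where $\tilde u$ is a fixed smooth positive extension of $u$ near $D\times\{0\}$. Magnify lengths by $1/\eta$ and multiply the weight by $\eta^{1/2}/c$. As $\eta\to0$, the magnified map $G$ converges smoothly to its differential, uniformly over base points in the compact disc $D$. Around every point of the attached part, the immersion and its weight thus approach the flat model of Step 2 with weight $\rho^{-1/2}$.

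By eq.(11), the required inequality holds on the attached part for small $\eta$. Elsewhere it holds by Step 1. (**End of Proof**: Lemma 5).

**Lemma 6** *A bundle over a closed manifold is positive if it has fiber $CP^2$ and group $PU(3)\rtimes Z_2$, or fiber $HP^2$ and group $PSp(3)$.*

**Proof of Lemma 6.** Realize the fiber $P$, of dimension $n=4$ or $8$, as the rank one projectors among the Hermitian $3\times3$ matrices, with inner product $\frac12\operatorname{Re}\operatorname{tr}XY$. The structure group acts on these matrices orthogonally.

At the projector $ee^*$, a unit vector $v\perp e$ gives the unit speed curve of projectors onto $e\cos t+v\sin t$. Its acceleration is $A(v,v)=2(vv^*-ee^*)$. Thus $|A(v,v)|^2=4$, and summing over a basis gives $|H|^2=3n^2$. Averaging over $v$ gives $|H|^2+2|A|^2=4n(n+2)$. Therefore $V=\frac94n^2-6n>0$ on $P$.

The total space lies in the associated Euclidean vector bundle over the base $Y$, which embeds isometrically in a trivial bundle. Let $F_0$ be an embedding of $Y$, and put $F_\eta(y,z)=(F_0(y),\eta z)$. After magnification by $1/\eta$, this converges smoothly near each fiber to $R^{\dim Y}\times P$, uniformly in $y$. Hence $V>0$ for small $\eta$, and $u=1$ suffices. (**End of Proof**: Lemma 6).

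**Proof of Theorem 3.** Clearly (c) implies (a), and (a) implies (b) by Theorem 2. Assume (b). We use three known theorems.

- A closed spin manifold of positive scalar curvature has zero $\alpha$-invariant [8]. It is therefore spin bordant to an $HP^2$-bundle with group $PSp(3)$ [16].
- A closed oriented manifold of positive dimension is oriented bordant to a $CP^2$-bundle with group $PU(3)\rtimes Z_2$ [4, Theorem 1.1].
- Let $B$ be closed and simply connected, with $N\ge5$, and let $B'$ be nonempty. If $B$ is spin and spin bordant to $B'$, or is not spin and is oriented bordant to $B'$, then $B$ arises from $B'$ by surgeries of codimension at least three [7].

Let $B'$ be the disjoint union of $S^N$ and the appropriate bundle, which may be empty. The unit sphere has $V=N^2-\frac32N>0$, so $B'$ is positive by Lemma 6. Then $B$ is positive by Lemma 5, and Lemma 4(1) gives (c). (**End of Proof**: Theorem 3).

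Theorem 3 concerns large $|a_0|$. We next consider all true parameters. Call a closed manifold *favorable* if Bayes learning on some simple machine on it has $\lambda(a_0,\mathbf b_0)<d$ for every $(a_0,\mathbf b_0)$.

**Theorem 4** *(1) In dimensions $N=1,2$, the only favorable manifold is $S^2$.*

*(2) $T^k\times S^2$ is favorable for every $k$.*

*(3) For every closed connected $B'$, the product $B'\times(S^2)^k$ is favorable for all large $k$.*

**Proof of Theorem 4.** (1) A favorable machine has $\Gamma\ge1$ by Theorem 1. For $N=1$, this contradicts Theorem 2. For $N=2$, use the constant test function, eq.(9), the Gauss–Bonnet theorem, and the Willmore inequality $\int(4+|H_S|^2)\ge16\pi$ [11]. They give $\Gamma\cdot\mathrm{Area}(B)\le6\pi\chi(B)-8\pi$. Hence $\chi(B)=2$.

Conversely, consider the unit sphere in $R^3$ with the uniform prior. Its risk $R_2(t)$ is independent of $\mathbf b$, so it is at most the average risk of any estimator. The zero estimator gives $R_2(t)\le t^2$.

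Let $X=t\mathbf b+g$, and let $\Phi,\phi$ be the normal distribution function and density. Differentiating $E|X|=(t+1/t)(2\Phi(t)-1)+2\phi(t)$ gives

$$m\equiv E[\mathbf b\cdot X/|X|]=(1-t^{-2})(2\Phi(t)-1)+2\phi(t)/t .$$

For $t\ge1$, the bound $1-\Phi(t)\le\phi(t)/t$ implies $m\ge1-t^{-2}$. The estimator $tmX/|X|$ then has risk $t^2(1-m^2)\le2-t^{-2}$. Therefore, for all $t\ge0$,

$$R_2(t)\le\min\{t^2,\ 2-1/(1+t^2)\}, \tag{12}$$

and Lemma 4(2) applies.

(2) Risks add under products of embeddings and priors. For the unit circle, the estimators $0$ and $X$ and Lemma 3 give $R_1(t)\le\min\{t^2,\,2,\,1+C/t^2\}$.

Give the $k$ circles the radii $\eta,\eta^2,\dots,\eta^k$. For each $t$, at most one number $\eta^jt$ lies in $[1,1/\eta)$. Smaller numbers give risk at most $1$, and larger ones give risk at most $1+C\eta^2$. For a fixed small $\eta$, the torus thus has risk at most $k+\min\{3/2,\,C'/t^2\}$.

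Now add a sphere of radius $r$, where $1/(5r^2)\ge C'+1$. By eq.(12), the total risk is at most $N-1/4$ if $rt\le1/2$, and at most $N-1/t^2$ otherwise. Apply Lemma 4(2).

(3) By Lemma 3 and continuity, any embedding of $B'$ with the uniform prior has risk at most $\dim B'+C/(1+t^2)$. For $k>C$, add $k$ copies of eq.(12) and apply Lemma 4(2). (**End of Proof**: Theorem 4).

Finally, a regular model has $\lambda+\mu=0$, and [20] showed that this symmetry fails for the linear machine. No other simple machine or prior restores it.

**Theorem 5** *For Bayes learning on every simple machine, $\lambda+\mu<0$ at $a_0=0$, whereas*

$$\lim_{|a_0|\to\infty}a_0^2\,\frac{\int(\lambda+\mu)\,\psi\,dv}{\int\psi\,dv}=2N .$$

**Proof of Theorem 5.** The limit follows from eq.(4), because $\int\Delta\psi\,dv=0$.

For $a_0=0$, put $Y(\mathbf b)=(g\cdot f(\mathbf b))^2$. Eq.(2) gives

$$\lambda+\mu=2-2E_g\frac{\int Ye^{Y/2}\psi\,dv}{\int e^{Y/2}\psi\,dv}.$$

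For almost every $g$, the function $Y$ is not constant. Since $e^{Y/2}$ increases with $Y$, the quotient strictly exceeds $\int Y\psi\,dv/\int\psi\,dv$, whose expectation is one. (**End of Proof**: Theorem 5).

## 4 Discussion

We comment on the role of dimension three and on the scope of the theorems.

First, the weight $\rho^{-1/2}$ in Lemma 5 corresponds to the prior density $1/\rho$, which is Stein's harmonic prior in three dimensions. Shrinkage toward the surgery sphere gives a gain in the flat region, and the curvature of $S^{q-1}$ gives a gain on the cylinder. The computation of eq.(11) shows that both gains contain the factor $2q-5$, which is positive exactly from $q=3$ on. The dimension in Stein's phenomenon and the codimension in the Gromov–Lawson theorem thus meet in one inequality.

Second, the equivalence in Theorem 3 is at the order $1/a_0^2$, which is the order treated analytically in [20]. Theorems 1 and 2 show that every favorable manifold has a metric of positive scalar curvature. We have not proved that every manifold satisfying the conditions of Theorem 3 is favorable. Some restriction on topology is needed even for positive gain: the proof of Theorem 4 shows that $\Gamma<0$ for every machine on $RP^2$.

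Third, all results concern one output weight, a finite basis, and the limit $n\to\infty$ with $a_0$ fixed. The machines of Theorem 3 may need many basis functions and a very small $\varepsilon$, so we make no claim about practical sample sizes.

## 5 Conclusion

For layered machines on a closed manifold of dimension $N\ge2$, the absence of a metric of positive scalar curvature makes every algorithm worse than a regular model at some true parameters near the singularities, by a sharp amount. For simply connected manifolds of dimension at least five, the existence of such a metric allows an arbitrarily large gain. The number of hidden weights alone does not decide whether singularities help.
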